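# The Price of Assuming Independence in Stochastically Constrained Simulation Optimization on Finite Sets

Claude

*Autonomous unpublished manuscript*

Consider dividing a simulation budget among $r$ independently simulated, light-tailed systems, and then using sample means to select the best feasible one. Hunter and Pasupathy found the static allocation that maximizes the decay rate of the probability of false selection when each system's objective and $s$ constraint outputs are independent. We determine exactly how much that allocation can lose when these outputs are dependent. For any family of copulas, its worst-case efficiency over all marginal distributions and all $r$ is the ratio of the family's reverse and forward hypercontractive exponents for monotone functions. For Gaussian copulas with correlations of absolute value at most $\rho\le 1/s$, the ratio is $(1-s\rho)/(1+s\rho)$, and as $r$ grows no allocation computed from the marginals guarantees more. Without a model for the dependence, estimating it is exponentially expensive. For a class of bounded, positively dependent outputs with known marginals, the best expected efficiency that $N$ pilot replications can guarantee is $\min\{1,(\log_2N)/(s+1)\}+o(1)$ as $r,s\to\infty$ with $\log r=o(s)$.

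## 1. Introduction

In stochastically constrained simulation optimization (SO) on a finite set, each replication of a system returns several performance measures. One is to be minimized in expectation, and the others must meet given thresholds in expectation. A sampling law specifies what share of the replications each system receives.

Hunter and Pasupathy [2013] derive the sampling law under which the probability of false selection decays fastest, assuming that the performance measures are mutually independent. We call it the *independence allocation*. It is tractable because the one-dimensional rate functions of the measures add. However, measures computed from the same replication are seldom independent. Hunter and Pasupathy acknowledge this, and suggest treating their solution as an approximation when the assumption fails. This suggestion raises two questions.

**Q.1** By how much can the independence allocation be improved when the measures are dependent? Can another rule that uses only the marginal distributions offer a better guarantee?

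**Q.2** If the dependence must be estimated, how many replications are needed to obtain a given fraction of the optimal rate?

We answer Q.1 with an exact formula that holds for every family of copulas, together with a minimax result for Gaussian copulas. We answer Q.2 with a lower bound that is exponential in the number of constraints, and an algorithm that attains its exponent on a class of bounded outputs.

### 1.1 This Work in Context

Three lines of research bear on these questions.

- Large-deviations allocations begin with Glynn and Juneja [2004]. Szechtman and Yücesan [2008] treat feasibility determination, and Hunter and Pasupathy [2013] treat constrained SO with independent measures. Lee et al. [2012] give an approximate allocation for normal output.
- Hunter et al. [2011] allow a correlated bivariate normal output. Pujowidianto et al. [2012] and Pasupathy et al. [2014] allow general dependence, and express their allocations through joint rate functions.
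- Glynn and Juneja [2018], Degenne [2023], and Li and Wan [2026] establish limits on procedures that must learn unknown distributions while selecting. Those limits arise even with one measure per system. Ours hold when every marginal distribution is known.

The second line of work says what to do when the joint distribution is available. To our knowledge, neither the worst-case loss from ignoring the joint distribution nor the number of replications needed to avoid that loss has been determined; see Table 1.

**Table 1:** Results on constrained SO, classified by the information used to allocate.

| Information | Independent measures | Dependent measures |
|---|---|---|
| Joint distributions | Hunter and Pasupathy [2013] | Pasupathy et al. [2014] |
| Marginals only | same as above | Section 5 |
| Marginals and $N$ replications | same as above | Section 6 |

Our main tool is hypercontractivity. Its Gaussian forms are due to Nelson [1973] and Borell [1982], with multivariate versions in Chen et al. [2015]. Its duality with inequalities between joint and marginal relative entropies is well known [Ahlswede and Gács, 1976, Carlen and Cordero-Erausquin, 2009, Liu et al., 2017], and our Lemma 2 adapts that duality. Our contribution is to show that the *monotone* exponents give the exact worst-case efficiency of the sampling law.

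### 1.2 Problem Statement

There are $r\ge2$ systems and $s\ge1$ constraints; put $d=s+1$. A replication of system $i$ returns $(H_i,G_{i1},\dots,G_{is})$, with means $(h_i,g_{i1},\dots,g_{is})$. We seek the system that minimizes $h_i$ subject to $g_{ij}\ge\gamma_j$ for all $j$. We suppose that it exists and is unique, and label it system 1. So that larger is better in every coordinate, let
$$X_i=(X_{i0},\dots,X_{is})=(-H_i,\;G_{i1}-\gamma_1,\dots,G_{is}-\gamma_s).$$
A *problem* $P$ consists of the distributions of $X_1,\dots,X_r$.

An *allocation* is a vector $\boldsymbol\alpha>0$ with $\sum_i\alpha_i=1$. System $i$ receives $n_i=\lceil\alpha_in\rceil$ replications, with sample mean $\hat X_i$. The false selection event is $FS=\cup_{i=1}^rA_i$, where
$$A_1=\{\hat X_{1j}<0\text{ for some }j\ge1\},\qquad A_i=\{\hat X_{i0}\ge\hat X_{10},\ \hat X_{ij}\ge0\text{ for all }j\ge1\},\quad i\ge2.$$
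The rate, the optimal rate, and the *efficiency* are
$$z_P(\boldsymbol\alpha)=\liminf_{n\to\infty}-\frac1n\log P\{FS\},\qquad z_P^*=\sup_{\boldsymbol\alpha}z_P(\boldsymbol\alpha),\qquad e_P(\boldsymbol\alpha)=\frac{z_P(\boldsymbol\alpha)}{z_P^*}.$$
An allocation of efficiency $e$ needs $1/e$ times the budget to match the optimal error exponent.

Let $P^0$ have the same marginals as $P$ but independent coordinates. The independence allocation $\boldsymbol\alpha^0$ is the maximizer of $z_{P^0}$. We ask how small $e_P(\boldsymbol\alpha^0)$ can be, and what it takes to do better.

### 1.3 Organization

Section 2 lists the results, and Section 3 fixes notation and assumptions. Section 4 compares false selection under $P$ and $P^0$. Sections 5 and 6 answer Q.1 and Q.2. Section 7 gives examples, and Section 8 concludes. Deferred proofs are in the Appendix.

## 2. Contributions

The following results hold under the assumptions of Section 3.2.

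**C.1** For every family of copulas, the infimum of $e_P(\boldsymbol\alpha^0)$ over marginals and numbers of systems is $q/p$, where $p$ and $q$ are the family's forward and reverse monotone exponents (Theorem 2). This ratio is one only under independence. It is $1/(s+1)$ under positive orthant dependence, and it can be zero even when every $s$ of the $s+1$ measures are independent (Proposition 1).

**C.2** For Gaussian copulas, we compute $p$ and $q$ and show that three systems with normal marginals already give the worst case (Theorem 3). When the correlations are known only to lie in a given subinterval of $[-1/s,1]$ containing zero, the independence allocation is minimax among rules based on marginals as $r\to\infty$ (Theorem 4).

**C.3** With many systems and unknown positive dependence, guaranteeing a fixed positive efficiency takes a number of pilot replications exponential in $s$, even when the marginals are known (Proposition 2). For a class of bounded outputs, we find the exact exponent and an algorithm that attains it (Theorem 5).

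## 3. Preliminaries

### 3.1 Notation and Conventions

Vector inequalities are coordinatewise, $\mathbf 1$ is the vector of ones, $\Phi$ is the standard normal distribution function, and $1/\infty=0$. For a random vector or scalar $X$ with all exponential moments, let
$$\Lambda_X(\theta)=\log Ee^{\theta\cdot X},\qquad\Lambda_X^*(w)=\sup_\theta\{\theta\cdot w-\Lambda_X(\theta)\},$$
$$L(X)=\sup_{\theta\ge0}\{-\Lambda_X(\theta)\},\qquad S(X)=\sum_jL(X_j).$$
Thus $L(X)$ is the Chernoff exponent for a nonnegative sample mean, and $S(X)$ is the value it would take with independent coordinates. Each is positive exactly when some coordinate has negative mean. We call $X$ *regular* if $\Lambda_X^*(w)<\infty$ for some $w>0$.

A *copula* is the distribution of a vector $U=(U_0,\dots,U_s)$ with uniform marginals on $(0,1)$. System $i$ *has* this copula if $X_i$ is distributed as $(\varphi_{i0}(U_0),\dots,\varphi_{is}(U_s))$ for some nondecreasing functions $\varphi_{ij}$. Note that the copula describes $-H_i$ rather than $H_i$. A copula is *positively orthant dependent* if $P\{U>u\}\ge\prod_j(1-u_j)$ for all $u\in[0,1]^d$.

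### 3.2 Assumptions

We drop independence within a system and retain independence between systems.

**Assumption 1.** *The replications of each system are iid, and different systems are simulated independently.*

The remaining conditions involve only the marginals, and are those of Hunter and Pasupathy [2013].

**Assumption 2.** *We have $h_i\ne h_1$ for $i\ne1$, and $g_{ij}\neq\gamma_j$ for all $i,j$. Each output has a steep, strictly convex cumulant generating function that is finite near zero. The interior of the range of its derivative contains $[\min_kh_k,\max_kh_k]$ in the case of $H_i$, and contains $\gamma_j$ in the case of $G_{ij}$.*

For a nondegenerate variable with all exponential moments, that range is the interior of the convex hull of the support.

We use three facts from Hunter and Pasupathy [2013]. The allocation $\boldsymbol\alpha^0$ exists, the rate $z^*_{P^0}$ is positive, and $P\{A_1\}$ decays at rate $\alpha_1J_1$. Here $J_1\in(0,\infty)$ is the smallest of the rate functions of the $G_{1j}$ at their thresholds. The last fact follows from a union bound and does not need independence. In particular, $z_P^*<\infty$.

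## 4. Probability of False Selection under Dependence

Each event $A_i$, $i\ge2$, requires $d$ sample means to be large at once. We therefore need to compare expectations of products of nondecreasing functions with their marginal counterparts. For $a>0$, write $\|f\|_a=(\int_0^1f^a)^{1/a}$, and consider
$$E\prod_jf_j(U_j)\le\prod_j\|f_j\|_a,\tag{1}$$
$$E\prod_jf_j(U_j)\ge\prod_j\|f_j\|_a.\tag{2}$$

Let $\mathcal C$ be a nonempty family of copulas. Its *forward exponent* $p$ is the infimum of those $a>0$ for which (1) holds for all copulas in $\mathcal C$ and all bounded, nonnegative, nondecreasing $f_0,\dots,f_s$. Its *reverse exponent* $q$ is the supremum of those $a>0$ for which (2) holds in the same sense, with $q=0$ if there are none.

Taking all but one function constant gives $q\le1\le p$, and Hölder's inequality gives $p\le d$. Since $\|f\|_a$ is continuous in $a$, (1) holds at $a=p$, and (2) holds at $a=q$ when $q>0$. Theorem 1 shows that these two numbers control false selection at every budget.

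**Theorem 1.** *Suppose every system has a copula in $\mathcal C$. For every allocation and every $n$,*
$$\frac1s\left(\frac{P^0\{FS\}}r\right)^{1/q}\le P\{FS\}\le rs\,P^0\{FS\}^{1/p},$$
*where the first inequality is asserted when $q>0$. Consequently,*
$$q\,z_P(\boldsymbol\alpha)\le z_{P^0}(\boldsymbol\alpha)\le p\,z_P(\boldsymbol\alpha).$$

*Proof.* We begin with the standard tensorization argument. Let $U^{(1)},\dots,U^{(m)}$ be iid from a copula in $\mathcal C$. Let $F_j$ be a bounded, nonnegative, coordinatewise nondecreasing function of $(U_j^{(1)},\dots,U_j^{(m)})$. We claim that
$$\prod_j(EF_j^q)^{1/q}\le E\prod_jF_j\le\prod_j(EF_j^p)^{1/p}.\tag{3}$$
For the upper bound, condition on the first $m-1$ vectors and apply (1). This replaces $F_j$ by $(\int_0^1F_j^p\,du_m)^{1/p}$, which is nondecreasing in its remaining arguments. Induction on $m$ finishes the argument. The lower bound follows from (2) in the same way.

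Fix $i\ge2$. Given $\hat X_{10}=x$, the indicator of $A_i$ is a product of $d$ such functions, each itself an indicator. The product of their expectations is $\pi(x)=P^0\{A_i\mid\hat X_{10}=x\}$. By (3),
$$\pi(x)^{1/q}\le P\{A_i\mid\hat X_{10}=x\}\le\pi(x)^{1/p}.$$
The distribution of $\hat X_{10}$ is the same under $P$ and $P^0$. Since $q\le1\le p$, Jensen's inequality gives
$$P^0\{A_i\}^{1/q}\le P\{A_i\}\le P^0\{A_i\}^{1/p}.$$
The event $A_1$ is a union of $s$ marginal events, so $s^{-1}P^0\{A_1\}\le P\{A_1\}\le sP^0\{A_1\}$. The result now follows from $\max_iP\{A_i\}\le P\{FS\}\le r\max_iP\{A_i\}$ and the same bounds for $P^0$. □

## 5. Worst-Case Efficiency of the Independence Allocation

Theorem 1 allows two kinds of error. Independence may overstate a system's rate by a factor $p$, so that the system is undersampled. It may also understate a rate by a factor $1/q$, so that replications are wasted. We show that both errors can occur at full strength in the same problem.

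All of our lower bounds use *test problems* $P_\sigma$, in which system 1 is nearly deterministic. Its marginals are normal with variance $\sigma^2$, with $EX_{10}=0$ and $EX_{1j}=1$ for $j\ge1$. Its copula is arbitrary. The vectors $X_2,\dots,X_r$ do not depend on $\sigma$ and have all exponential moments. Each has a coordinate with negative mean, and Assumption 2 is required to hold.

**Lemma 1.** *In a test problem, the following hold.*

*(i) If $i\ge2$ and $X_i$ is regular, then $z_{P_\sigma}(\boldsymbol\alpha)\le\alpha_iL(X_i)$ for all $\boldsymbol\alpha$ and $\sigma$.*

*(ii) For fixed $\boldsymbol\alpha$, $\liminf_{\sigma\to0}z_{P_\sigma}(\boldsymbol\alpha)\ge\min_{i\ge2}\alpha_iL(X_i)$. Hence $\liminf_{\sigma\to0}z^*_{P_\sigma}\ge\big(\sum_{i\ge2}1/L(X_i)\big)^{-1}$.*

*Proof.* See Appendix. □

The next lemma turns functions that violate (1) or (2) into systems.

**Lemma 2.** *Let $0<a<p$ and $a'>q$. There are vectors $X$ and $X'$ with copulas in $\mathcal C$ such that $X$ is regular and*
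$$0<L(X)<S(X)/a,\qquad L(X')>S(X')/a'>0.$$
*Every coordinate has nonzero mean, has all exponential moments, and is unbounded in both directions.*

*Proof.* Since $a<p$, some copula in $\mathcal C$ and some functions $f_j$ violate (1). Set
$$Y_j=\log(f_j(U_j)+\epsilon)+\epsilon\,\Phi^{-1}(U_j).$$
Each $Y_j$ is increasing in $U_j$, is unbounded in both directions, and has all exponential moments. By dominated convergence, the variables $e^{Y_j}$ still violate (1) for small $\epsilon>0$. That is,
$$\Lambda_Y(\mathbf 1)>\frac1a\sum_j\Lambda_{Y_j}(a).\tag{4}$$
Let $y=\nabla\Lambda_Y(\mathbf 1)-\delta\mathbf 1$ and $X=Y-y$, where $\delta>0$. By Lemma 4(i) in the Appendix,
$$L(X)\le\Lambda_X^*(\delta\mathbf 1)=\sum_jy_j+d\delta-\Lambda_Y(\mathbf 1).$$
In particular, $X$ is regular. Taking $\theta=a$ in each $L(X_j)$ gives
$$S(X)/a\ge\sum_jy_j-\frac1a\sum_j\Lambda_{Y_j}(a).$$
By (4), $L(X)<S(X)/a$ for all small $\delta$. Choose such a $\delta$ for which no coordinate of $X$ has mean zero. Since $L(X)\ge0$, we have $S(X)>0$, and therefore $L(X)>0$.

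In the same way, a violation of (2) at $a'$ yields a vector $Y'$ with
$$\Lambda_{Y'}(\mathbf 1)<\frac1{a'}\sum_j\Lambda_{Y'_j}(a').\tag{5}$$
Let $y'_j$ be the derivative of $\Lambda_{Y'_j}$ at $a'$, and set $X'=Y'-y'$. By strict convexity, every coordinate of $X'$ has negative mean. The supremum defining $L(X'_j)$ is attained at $a'$, so
$$\frac{S(X')}{a'}=\sum_jy_j'-\frac1{a'}\sum_j\Lambda_{Y_j'}(a')<\sum_jy'_j-\Lambda_{Y'}(\mathbf 1)\le L(X').\qquad\square$$

**Theorem 2.** *For every nonempty family $\mathcal C$ of copulas,*
$$\inf_Pe_P(\boldsymbol\alpha^0)=\frac qp\qquad\text{and}\qquad\inf_P\frac{z_P(\boldsymbol\alpha^0)}{z^*_{P^0}}=\frac1p.$$
*The infima are over all $r$ and all problems satisfying Assumptions 1 and 2 in which every system has a copula in $\mathcal C$.*

*Proof.* Theorem 1 gives $z_P(\boldsymbol\alpha^0)\ge z^*_{P^0}/p\ge(q/p)z_P^*$, which proves both lower bounds.

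For the upper bounds, take $X$ and $X'$ from Lemma 2. Form the test problem in which system 2 is distributed as $X$, systems $3,\dots,r$ are distributed as $X'$, and system 1 has any copula in $\mathcal C$. Assumption 2 holds because the coordinates of $X$ and $X'$ have nonzero means and all outputs are unbounded in both directions. Put
$$T=\frac1{S(X)}+\frac{r-2}{S(X')}.$$

We first locate $\boldsymbol\alpha^0$. Under $P^0_\sigma$, each system $i\ge2$ is regular by Lemma 4(ii), and its Chernoff exponent is $S(X_i)$. Lemma 1(i) gives $\alpha_i^0\ge z^*_{P_\sigma^0}/S(X_i)$, and summing gives $z^*_{P^0_\sigma}\le1/T$. By Lemma 1(ii), $z^*_{P^0_\sigma}\to1/T$ as $\sigma\to0$. The lower bounds on the $\alpha_i^0$ then sum to one in the limit, so $\alpha_2^0\to1/(S(X)T)$.

Applying Lemma 1 to $P_\sigma$ now yields
$$\limsup_{\sigma\to0}z_{P_\sigma}(\boldsymbol\alpha^0)\le\frac{L(X)}{S(X)T}\le\frac1{aT},\qquad\limsup_{\sigma\to0}\frac1{z^*_{P_\sigma}}\le\frac1{L(X)}+\frac{(r-2)a'}{S(X')}.$$
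Letting $a\uparrow p$ in the first bound proves the second identity of the theorem. Multiplying the two bounds gives
$$\limsup_{\sigma\to0}e_{P_\sigma}(\boldsymbol\alpha^0)\le\frac1a\cdot\frac{1/L(X)+(r-2)a'/S(X')}{1/S(X)+(r-2)/S(X')}.\tag{6}$$
The right side tends to $a'/a$ as $r\to\infty$. Finally, let $a\uparrow p$ and $a'\downarrow q$. □

Thus a perfect model of the dependence can reduce the required budget by a factor of up to $p/q$, and by no more.

### 5.1 Gaussian Copulas

The Gaussian copula with correlation matrix $R$ is the distribution of $(\Phi(Z_0),\dots,\Phi(Z_s))$, where $Z\sim N(0,R)$. For arbitrary nonnegative functions, the best exponents in (1) and (2) are the extreme eigenvalues of $R$ [Chen et al., 2015]. For nondecreasing functions, only nonnegative directions matter.

**Theorem 3.** *Let $\mathcal C$ consist of the Gaussian copulas with correlation matrices in a nonempty set $\mathcal R$. Then*
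$$p=\sup v^\top Rv,\qquad q=\inf v^\top Rv,$$
*where $R$ ranges over $\mathcal R$ and $v\ge0$ ranges over Euclidean unit vectors. The worst-case efficiency $q/p$ is unchanged if we allow only $r=3$ and multivariate normal output.*

*Proof.* See Appendix. □

For $-1/s\le\rho_-\le0\le\rho_+\le1$, let $\mathcal G(\rho_-,\rho_+)$ be the family of Gaussian copulas whose off-diagonal correlations lie in $[\rho_-,\rho_+]$. A unit vector $v\ge0$ satisfies $0\le\sum_{j\ne k}v_jv_k\le s$, with equality on the right when its entries are equal. Taking all correlations equal to $\rho_+$ or to $\rho_-$ shows that $p=1+s\rho_+$ and $q=1+s\rho_-$. The worst-case efficiency is therefore
$$\eta=\frac{1+s\rho_-}{1+s\rho_+}.\tag{7}$$

One might hope to improve on (7) by hedging against the unknown correlations. With many systems, this is impossible.

**Theorem 4.** *For every $r\ge2$ and $\epsilon>0$, there are normal marginals with the following property. For every allocation $\boldsymbol\alpha$, some problem $P$ with these marginals and copulas in $\mathcal G(\rho_-,\rho_+)$ has*
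$$e_P(\boldsymbol\alpha)\le\eta+\frac{1-\eta}{r-1}+\epsilon.$$

*Proof.* Use test problems with $X_{ij}\sim N(-1,1)$ for all $i\ge2$ and all $j$, and give system 1 independent coordinates. If $X_i$ is multivariate normal with all correlations equal to $\rho$, symmetry and concavity give
$$L(X_i)=\sup_{t\ge0}\{dt-d(1+s\rho)t^2/2\}=\frac d{2(1+s\rho)},$$
which is infinite when $\rho=-1/s$. Some system $i\ge2$ has $\alpha_i\le1/(r-1)$. Give it correlation $\rho_+$, so that it is regular by Lemma 4(ii). Give the other $r-2$ competitors correlation $\rho_-$. By Lemma 1,
$$e_{P_\sigma}(\boldsymbol\alpha)\le\frac1{r-1}\cdot\frac{(1+s\rho_+)+(r-2)(1+s\rho_-)}{1+s\rho_+}+o(1)=\eta+\frac{1-\eta}{r-1}+o(1)$$
as $\sigma\to0$. The error term comes only from $z^*_{P_\sigma}$, so it does not depend on $\boldsymbol\alpha$. □

### 5.2 Other Forms of Dependence

Outside the Gaussian family, dependence that appears slight can cause a large loss.

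**Proposition 1.**

*(i) $q=1$ if and only if every copula in $\mathcal C$ is positively orthant dependent. Moreover, $q/p=1$ if and only if $\mathcal C$ contains only the independence copula.*

*(ii) Let $C_\tau$ be the copula whose coordinates are identical with probability $\tau$ and independent otherwise. For every $\tau\in(0,1]$, the family $\{C_\tau\}$ has $q=1$ and $p=d$.*

*(iii) For $1\le k\le s$, the family of copulas in which every $k$ coordinates are independent has $q=0$ and $p=d/k$.*

*(iv) For $1\le k\le d$, consider copulas whose coordinates are nondecreasing functions of finitely many independent inputs, each input affecting at most $k$ coordinates. This family has $q=1$ and $p=k$.*

*Proof.* See Appendix. □

Parts (i) and (ii) give worst-case efficiency exactly $1/(s+1)$ under positive orthant dependence. Part (iii) shows that checking correlations cannot by itself justify the independence allocation. Part (iv) gives a guarantee of $1/k$, however many constraints there are, from the structure of the simulation alone.

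## 6. Estimation and Implementation

We now allow the dependence to be estimated. An *$N$-replication rule* is told every marginal distribution. It observes a total of $N$ replications from systems that it chooses adaptively, possibly at random, and then returns an allocation $\hat{\boldsymbol\alpha}$. We judge the rule by $E[e_P(\hat{\boldsymbol\alpha})]$, the expected efficiency of using $\hat{\boldsymbol\alpha}$ for a fresh experiment. The pilot replications are not charged to the budget.

### 6.1 A Lower Bound for Every Rule

The copula $C_\tau$ can change a rate substantially while remaining invisible in the pilot. A related mechanism, in which a rare component changes the mean of a single output, appears in Glynn and Juneja [2018]. Here no marginal changes.

**Proposition 2.** *Let $Y$ be a real random variable with all exponential moments, $EY<0$, and $\pi=P\{Y>0\}>0$. Fix $r\ge2$, $N\ge1$, and $\epsilon>0$. For every $N$-replication rule, there is a test problem $P$ such that*
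$$E[e_P(\hat{\boldsymbol\alpha})]\le\frac{\log(Nd/\pi)}{d\,L(Y)}+\frac1d+\frac1{r-1}+\epsilon.$$
*In this problem, all copulas are positively orthant dependent, $X_{ij}$ is distributed as $Y$ for all $i\ge2$ and all $j$, and $z_P^*\ge L(Y)/r$.*

*Proof.* These marginals satisfy Assumption 2, because $[EY,0]$ lies in the interior of the convex hull of the support of $Y$. Let $P^0$ be the test problem with all coordinates independent. Under $P^0$, some $i\ge2$ has $E^0[\hat\alpha_i]\le1/(r-1)$. Obtain $P$ by giving this system the copula $C_\tau$, with $\tau=1/(Nd)$.

Since $P\{X_i>0\}\ge\tau\pi$, Lemma 4(ii) shows that $X_i$ is regular and that
$$L(Y)\le L(X_i)\le\log(Nd/\pi).$$
Every other competitor has exponent $dL(Y)$. By Lemma 1(ii), for small $\sigma$ we have $z^*_P\ge L(Y)/r$ and
$$\frac{L(X_i)}{z_P^*}\le1+\frac{(r-2)\log(Nd/\pi)}{d\,L(Y)}+\epsilon.$$
By symmetry, $\sigma$ can be chosen independently of $i$.

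The rule receives the same marginals under $P$ and $P^0$. Couple its two runs so that they agree until a replication from the identical-coordinates component of $C_\tau$ is observed. This happens with probability at most $N\tau=1/d$. Since $e_P\le1$, Lemma 1(i) gives
$$E[e_P(\hat{\boldsymbol\alpha})]\le E^0[\hat\alpha_i]\,\frac{L(X_i)}{z_P^*}+\frac1d.$$
Substituting the preceding bounds completes the proof. □

For example, $Y\sim N(-1,1)$ has $L(Y)=1/2$. Even with these known normal marginals, a fixed expected efficiency above $1/(r-1)$ requires $N$ exponential in $s$.

### 6.2 An Algorithm That Attains the Bound

Suppose that $X_i$ is bounded for each $i\ge2$. Let $b_i$ be the vector of essential suprema of its coordinates, which is determined by the marginals. We assume that, for some $\beta>0$,
$$P\{X_i=b_i\}\ge e^{-\beta},\qquad i\ge2.\tag{8}$$
Let $I$ be the Cramér rate function of $X_{10}$, and define
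$$K_i(x)=\sup_{\theta\ge0}\{\theta_0x-\Lambda_{X_i}(\theta)\}.$$
The following is a dual form of the rate in Pasupathy et al. [2014]. We prove it under our assumptions for completeness.

**Lemma 3.** *Under (8),*
$$z_P(\boldsymbol\alpha)=\min\Big\{\alpha_1J_1,\ \min_{i\ge2}\ \inf_{x\le-h_1}\big(\alpha_1I(x)+\alpha_iK_i(x)\big)\Big\}.\tag{9}$$

*Proof.* See Appendix. □

The direct extension of Hunter and Pasupathy's estimator would replace $\Lambda_{X_i}$ by its empirical version. That estimate ignores outcomes missing from the pilot, and can make a finite rate appear infinite. Algorithm 1 guards against this by adding a small weight at $b_i$. Riou and Honda [2020] use a similar pseudo-observation for scalar bandits.

> **Algorithm 1** Allocation from a Padded Pilot Sample
>
> **Require:** the marginals, a pilot size $m\ge1$, and parameters $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$.
>
> 1. Set $V=(d+1)\log(2m+1)+\log(8r/\delta)$ and $\kappa=V/(\epsilon m)$.
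> 2. Observe replications $X_i^{(1)},\dots,X_i^{(m)}$ from each system $i\ge2$.
> 3. Set $\tilde M_i(\theta)=m^{-1}\sum_ke^{\theta\cdot X_i^{(k)}}+\kappa e^{\theta\cdot b_i}$ and $\tilde K_i(x)=\sup_{\theta\ge0}\{\theta_0x-\log\tilde M_i(\theta)\}$.
> 4. Define the concave function $\tilde z$ by (9), with $\tilde K_i$ in place of $K_i$.
> 5. Return an allocation $\hat{\boldsymbol\alpha}$ with $\tilde z(\hat{\boldsymbol\alpha})\ge\sup\tilde z-\epsilon$.

**Proposition 3.** *Suppose (8) holds and $\epsilon^2m>V$. With probability at least $1-\delta$, Algorithm 1 returns an allocation with*
$$z_P(\hat{\boldsymbol\alpha})\ge t\,z_P^*-6\epsilon,\qquad\text{where}\quad t=\min\Big\{1,\frac{\log(\epsilon^2m/V)}\beta\Big\}.$$

*Proof.* Let $\mu_i$ and $\hat\mu_i$ be the true and empirical distributions of $X_i$. Apply Proposition 4 in the Appendix with $\delta'=\delta/(2r)$, and use $2\sqrt{uV/m}\le\epsilon u+\kappa$ for $u\ge0$. With probability at least $1-\delta$, every $i\ge2$ and every open half-space $D$ satisfy
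$$(1-\epsilon)\mu_i(D)\le\hat\mu_i(D)+\kappa,\qquad(1-\epsilon)\hat\mu_i(D)\le\mu_i(D)+\kappa.$$
We work on this event and omit the index $i$. For $\theta\ge0$,
$$M(\theta):=Ee^{\theta\cdot X}=\int_0^{e^{\theta\cdot b}}\mu\{w:e^{\theta\cdot w}>u\}\,du,$$
and the same identity holds for the empirical distribution. Integrating the half-space bounds gives
$$(1-\epsilon)M(\theta)\le\tilde M(\theta)\le\frac{M(\theta)+2\kappa e^{\theta\cdot b}}{1-\epsilon}.\tag{10}$$
Put $\lambda=-\log(1-\epsilon)\le3\epsilon/2$. The left inequality in (10) gives $\tilde K\le K+\lambda$.

For a lower bound on $\tilde K$, we evaluate (10) at $t\theta$. Jensen's inequality gives $M(t\theta)\le M(\theta)^t$. By (8), $e^{t\theta\cdot b}\le e^{t\beta}M(\theta)^t$. The definition of $t$ ensures that $\kappa e^{t\beta}\le\epsilon$. Hence
$$\log\tilde M(t\theta)\le t\log M(\theta)+2\epsilon+\lambda,$$
and so $\tilde K\ge tK-2\epsilon-\lambda$.

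Substituting both bounds in (9) gives $tz_P-2\epsilon-\lambda\le\tilde z\le z_P+\lambda$ for every allocation. Therefore
$$z_P(\hat{\boldsymbol\alpha})\ge\sup\tilde z-\epsilon-\lambda\ge tz^*_P-3\epsilon-2\lambda\ge tz_P^*-6\epsilon.\qquad\square$$

We now combine the two bounds. Let $\mathcal P$ be the class of problems with $r$ systems and $s$ constraints that satisfy Assumptions 1 and 2 and the following conditions:

- every system has a positively orthant dependent copula;
- for $i\ge2$, each $X_{ij}$ is bounded and takes its largest value with probability at least $1/2$;
- $z_P^*\ge1/(2r)$.

The last condition excludes near-ties, for which the additive error in Proposition 3 would dominate. Let $\mathcal E(N)$ be the supremum of $\inf_{P\in\mathcal P}E[e_P(\hat{\boldsymbol\alpha})]$ over all $N$-replication rules.

**Theorem 5.** *For all $r\ge2$, $s\ge1$, and $N\ge1$,*
$$-\frac{4\log_2(8rd)}d\ \le\ \mathcal E(N)-\min\Big\{1,\frac{\log_2N}d\Big\}\ \le\ \frac{\log_2(4d)}d+\frac1{r-1}.$$
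*In particular, let $r,s\to\infty$ with $\log r=o(s)$. The smallest pilot that guarantees a fixed expected efficiency $c\in(0,1)$ on $\mathcal P$ has size $2^{(c+o(1))s}$.*

*Proof.* For the upper bound, apply Proposition 2 with $Y=B-y$, where $B$ is Bernoulli$(1/2)$ and $y\in(1/2,1)$. Then $\pi=1/2$ and
$$L(Y)=\log2+y\log y+(1-y)\log(1-y)\to\log2\qquad\text{as }y\uparrow1.$$
The resulting problem lies in $\mathcal P$ once $L(Y)\ge1/2$. Letting $y\uparrow1$ and $\epsilon\downarrow0$ gives $\mathcal E(N)\le\log_2(4Nd)/d+1/(r-1)$. Also, $\mathcal E(N)\le1$.

For the lower bound, put $N'=\min\{N,2^d\}$. The claim is trivial unless $N'>(5rd)^4$, so suppose this holds. Positive orthant dependence gives (8) with $\beta=d\log2$. Run Algorithm 1 with
$$m=\lfloor N'/r\rfloor\ge\frac{N'}{2r},\qquad\epsilon=\frac1{12rd},\qquad\delta=\frac1d.$$
Then $V\le(d+1)^2\log2+\log(8rd)\le2rd^2$, so $\epsilon^2m/V\ge N'/(5rd)^4>1$. Hence
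$$t\ge\frac{\log_2N'-4\log_2(5rd)}d.$$
Since $6\epsilon/z_P^*\le1/d$, Proposition 3 gives efficiency at least $t-1/d$ with probability at least $1-1/d$. The expected efficiency is thus at least $t-2/d$. Finally, $4\log_2(5rd)+2\le4\log_2(8rd)$. □

On this class, the independence allocation guarantees efficiency $1/(s+1)$ without a pilot. To first order, each doubling of the pilot adds only a further $1/(s+1)$.

## 7. Numerical Examples

The values below are computed from the preceding formulas.

**Example 1.** Take a test problem with three systems and one constraint. Let $X_2$ and $X_3$ be bivariate normal with unit variances. Both coordinates of $X_2$ have mean $-0.1$, and their correlation is $-0.8$. Both coordinates of $X_3$ have mean $-1$, and their correlation is $0.8$. Then
$$S(X_2)=0.01,\qquad L(X_2)=0.05,\qquad S(X_3)=1,\qquad L(X_3)=1/1.8.$$
Lemma 1 and Theorem 1 give the limits in Table 2.

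**Table 2:** Allocations and rates in Example 1 as $\sigma\to0$.

| Allocation | $\alpha_2$ | $\alpha_3$ | Rate | Efficiency |
|---|---|---|---|---|
| Optimal | 0.917 | 0.083 | 0.0459 | 1.000 |
| Equal | 0.333 | 0.333 | 0.0167 | 0.363 |
| Independence | 0.990 | 0.010 | 0.0055 | 0.120 |

The efficiency $0.120$ is close to the worst-case value $1/9$ from (7). Equal allocation achieves about three times the rate of the independence allocation.

**Example 2.** Suppose the copulas are Gaussian, with all correlations in $[-0.05,0.05]$. With one constraint, the independence allocation has efficiency above $0.90$ for all marginals satisfying Assumption 2. With nine constraints, its worst-case efficiency is about $0.38$. With twenty constraints, it is zero.

## 8. Summary and Concluding Remarks

The worst-case loss from assuming independent performance measures is determined by two exponents of the copula family. The forward exponent measures how far rates can be overstated, the reverse exponent measures how far they can be understated, and the worst-case efficiency is their ratio. For Gaussian copulas with correlations small relative to $1/s$, this justifies the approximation suggested by Hunter and Pasupathy. Without a model for the dependence, the loss can be large, and avoiding it can require exponentially many replications in $s$.

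Two limitations remain.

(i) Our results concern static allocations, selection by sample means, and independently simulated systems. They do not cover common random numbers or the error exponents of fully sequential procedures.

(ii) For general copulas, Theorem 2 takes the worst case over all $r$, and the bounds in Theorems 4 and 5 match only asymptotically. We have not determined the corresponding exact values for fixed $r$.

## Appendix

### A.1 Useful Results

We use Cramér's theorem [Dembo and Zeitouni, 1998]. If the moment generating function of $X$ is finite near zero, then iid sample means of $X$ satisfy the large deviations principle with good convex rate function $\Lambda_X^*$. We also need a consequence of convex duality.

**Lemma 4.** *Let $X$ have all exponential moments.*

*(i) $L(X)\le\Lambda_X^*(w)$ for every $w\ge0$.*

*(ii) If $P\{X>0\}>0$, then $X$ is regular and $L(X)\le-\log P\{X>0\}$.*

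*(iii) If $X$ is regular, then $L(X)=\inf_{w\ge0}\Lambda_X^*(w)=\inf_{w>0}\Lambda^*_X(w)$.*

*Proof.* Part (i) holds because $\theta\cdot w\ge0$ for $\theta,w\ge0$. For (ii), take $w=E[X\mid X>0]>0$. Jensen's inequality gives $\Lambda_X(\theta)\ge\log P\{X>0\}+\theta\cdot w$ for all $\theta$, so $\Lambda_X^*(w)\le-\log P\{X>0\}$.

For (iii), regularity is Slater's condition for minimizing $\Lambda_X^*$ over $w\ge0$. Lagrangian duality gives
$$\inf_{w\ge0}\Lambda_X^*(w)=\sup_{\theta\ge0}\inf_w\{\Lambda_X^*(w)-\theta\cdot w\}=L(X).$$
To pass to $w>0$, move any $w\ge0$ slightly toward a positive point where $\Lambda_X^*$ is finite, and use convexity. □

The next result is the Vapnik–Chervonenkis relative deviation inequality, specialized to half-spaces. Their shatter coefficient on $2m$ points in $\mathbb R^d$ is at most $(2m+1)^{d+1}$.

**Proposition 4** [see Boucheron et al., 2005, Theorem 5.1]**.** *Let $\hat\mu$ be the empirical distribution of $m$ iid draws from a distribution $\mu$ on $\mathbb R^d$. For $\delta'\in(0,1)$, let $V=(d+1)\log(2m+1)+\log(4/\delta')$. Each of the following holds with probability at least $1-\delta'$, simultaneously for all open half-spaces $D$:*
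$$\mu(D)-\hat\mu(D)\le2\sqrt{\mu(D)V/m},\qquad\hat\mu(D)-\mu(D)\le2\sqrt{\hat\mu(D)V/m}.$$

### A.2 Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* For (i),
$$P_\sigma\{A_i\}\ge P_\sigma\{\hat X_{10}\le0\}\,P_\sigma\{\hat X_i>0\}=\tfrac12P_\sigma\{\hat X_i>0\}.$$
Apply Cramér's lower bound to the open orthant, and then use Lemma 4(iii).

For (ii), fix $\theta\ge0$. On $A_i$ we have $\theta\cdot\hat X_i-\theta_0\hat X_{10}\ge0$. Chernoff's bound gives
$$P_\sigma\{A_i\}\le\exp\Big(n_i\Lambda_{X_i}(\theta)+\frac{n_i^2\theta_0^2\sigma^2}{2n_1}\Big),\qquad P_\sigma\{A_1\}\le s\,e^{-n_1/(2\sigma^2)}.$$
Take rates, let $\sigma\to0$, and optimize $\theta$ separately for each $i$. This proves the first claim. Taking the supremum over $\boldsymbol\alpha$ proves the second. □

*Proof of Lemma 3.* It suffices to find the rate of $A_i$ for $i\ge2$. By Cramér's theorem and independence, $(\hat X_{10},\hat X_i)$ satisfies the large deviations principle with convex rate function
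$$\Psi(x,w)=\alpha_1I(x)+\alpha_i\Lambda^*_{X_i}(w).$$
The event $A_i$ corresponds to the closed convex set $\mathcal D=\{(x,w):w_0\ge x,\ w_j\ge0\text{ for }j\ge1\}$.

By Assumption 2, $(-h_1,b_i)$ is an interior point of $\mathcal D$. By (8), $\Psi(-h_1,b_i)\le\alpha_i\beta$. Convexity then shows that $\Psi$ has the same infimum on $\mathcal D$ and on its interior. This infimum is therefore the rate of $A_i$.

We may restrict attention to $x\le-h_1$, since lowering a larger $x$ to $-h_1$ stays in $\mathcal D$ and makes $I$ zero. For such $x$, the vector $X_i-(x,0,\dots,0)$ is positive with positive probability. By Lemma 4, the infimum of $\Lambda^*_{X_i}(w)$ over $\{w:(x,w)\in\mathcal D\}$ equals $K_i(x)$. □

### A.3 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* We follow the stochastic calculus proof of hypercontractivity due to Neveu [1976], keeping track of signs. Let $\bar p$ and $\bar q$ be the supremum and infimum in the statement. Fix $R\in\mathcal R$, and put $\phi_j=f_j\circ\Phi$.

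We may suppose that each $\phi_j$ is smooth, has bounded derivatives, and lies between two positive constants. To see this, convolve it with a narrow normal density and add a small constant. The result is nondecreasing and converges boundedly to $\phi_j$ outside a countable set.

Let $W$ be a Brownian motion with covariance matrix $R$, and let $\xi$ be standard normal. For $a>0$ and $t\in[0,1]$, set
$$\psi_j(t,x)=E\big[\phi_j(x+\sqrt{1-t}\,\xi)^a\big],\qquad M_j(t)=\psi_j(t,W_j(t)).$$
Then $dM_j=M_jv_j\,dW_j$, where $v_j=\partial_x\log\psi_j(t,W_j(t))$ is bounded. Because $\phi_j$ is nondecreasing, $v_j\ge0$. For $Q=\prod_jM_j^{1/a}$, Itô's formula gives
$$\frac{dQ}Q=\frac1a\sum_jv_j\,dW_j+\frac{v^\top Rv-a|v|^2}{2a^2}\,dt.$$
Thus $Q$ is a bounded supermartingale when $a=\bar p$, and a bounded submartingale when $a=\bar q>0$. Since $Q(0)=\prod_j\|f_j\|_a$ and $EQ(1)=E\prod_jf_j(U_j)$, we obtain $p\le\bar p$ and $q\ge\bar q$.

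Conversely, fix a unit vector $v\ge0$, take $\phi_j(x)=\min\{e^{v_jx},c\}$, and let $c\to\infty$. The two sides of (1) and (2) tend to $e^{v^\top Rv/2}$ and $e^{a/2}$. Hence $p\ge\bar p$ and $q\le\bar q$.

It remains to prove the last assertion. For $0<a<p$, continuity gives $R\in\mathcal R$ and $v>0$ with $v^\top Rv>a|v|^2$. With $Z\sim N(0,R)$, the variables $Y_j=v_jZ_j$ satisfy (4). Similarly, a normal vector satisfies (5). Thus $X$ and $X'$ in Lemma 2 may be taken to be normal. Multiplying the mean of $X$ by $c>0$ preserves regularity and multiplies both $L(X)$ and $S(X)$ by $c^2$. With $r=3$, the right side of (6) then tends to $a'/a$ as $c\to\infty$. □

*Proof of Proposition 1.* (i) Up to a null set, a bounded, nonnegative, nondecreasing function is a nonnegative mixture of the indicators of intervals $(u,1)$, $0\le u<1$. At $a=1$, both sides of (2) are linear in each function. Hence (2) at $a=1$ is equivalent to positive orthant dependence, and (1) at $a=1$ is equivalent to the opposite orthant inequality. Both hold only for the independence copula.

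(ii) Under $C_\tau$,
$$P\{U>u\}=(1-\tau)\prod_j(1-u_j)+\tau\min_j(1-u_j),$$
so $q=1$ by (i). Applying (1) to the indicator of $(1-t,1)$ in every coordinate gives $\tau t\le t^{d/p}$. Letting $t\downarrow0$ forces $p\ge d$.

(iii) Arrange the coordinates in a cycle, and consider the $d$ windows of $k$ consecutive coordinates. Each coordinate lies in $k$ windows. Hölder's inequality and independence within each window $\mathcal W$ give
$$E\prod_jf_j(U_j)\le\prod_{\mathcal W}\Big(E\prod_{j\in\mathcal W}f_j(U_j)^{d/k}\Big)^{1/d}=\prod_j\|f_j\|_{d/k}.$$
Hence $p\le d/k$.

For the converse, we use the polynomial construction of Joffe [1974]. Let $\ell\ge d$ be prime. Let $V_j\in\{0,\dots,\ell-1\}$ be the value at $j$ of a uniformly random polynomial of degree less than $k$ modulo $\ell$. Put $U_j=(V_j+W_j)/\ell$, where the $W_j$ are further independent uniform variables. Every $k$ coordinates of $U$ are independent. All the $V_j$ equal $\ell-1$ with probability $\ell^{-k}$. Applying (1) to the indicators of $(1-1/\ell,1)$ gives $\ell^{-k}\le\ell^{-d/p}$, so $p\ge d/k$.

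Now replace $V_0$ by $V_0+1$ modulo $\ell$, which preserves $k$-wise independence. If $V_1=\dots=V_s=\ell-1$, then the polynomial is constant because $s\ge k$, and the new $V_0$ is zero. For the same indicators, the left side of (2) is therefore zero while the right side is positive. Hence $q=0$.

(iv) Nondecreasing functions of independent variables are associated, and hence positively orthant dependent [Esary et al., 1967]. Thus $q=1$. The inequality of Finner [1992] states that $E\prod_jF_j\le\prod_j(EF_j^k)^{1/k}$ for nonnegative functions of independent inputs, provided each input affects at most $k$ of the functions. Thus $p\le k$. Finally, let $k$ coordinates be identical and the rest independent. Applying (1) to the indicator of $(1/2,1)$ on those $k$ coordinates, and to the constant one on the rest, gives $p\ge k$. □
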